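# Limits of Routing under the Forward Objective in Sequential Fair Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner carries a divisible resource to $N$ locations with independent random demands, choosing both the order of the visits and the amount left at each stop. Gao, Iravani and Sinclair (2026) propose visiting locations by decreasing coefficient of variation (CV) and ask for performance bounds. For finitely supported demands and the nested *Forward* fill-rate objective, we determine which powers of the jointly optimal value $Z^*\in(0,1]$ can be guaranteed efficiently, assuming $\mathrm P\ne\mathrm{NP}$. Every route attains $(Z^*)^2/2$ with a suitable allocation rule, and three-node instances hold decreasing CV arbitrarily close to $(Z^*)^2$. Our main result is that the first power is out of reach. For any fixed $\nu$, no deterministic polynomial-time routing algorithm, static or dynamic, guarantees $2^{-N^\nu}Z^*$, even with optimal allocations and demands that take at most three values. The hard instances necessarily have exponentially small $Z^*$. Every larger power is attainable: for fixed $\varepsilon>0$, we compute in polynomial time a static route and a proportional allocation rule whose value is at least $(Z^*)^{1+\varepsilon}$ times a positive constant depending only on $\varepsilon$.

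**Key words:** Sequential Fair Allocation, Routing, Forward Objective, Hardness of Approximation, Martingales

## 1. Introduction

Mobile food pantries and relief vehicles often learn how much a community needs only on arrival. Whatever is handed out at one stop is unavailable at the next, so a planner who cares about the worst-served community must ration before the total need is known. The order of the visits is part of this decision, because it determines what is known when each allocation is made.

Gao et al. (2026) study routing and allocation together under two max-min objectives. The *Ex-Post* objective is the expected minimum fill rate. The *Forward* objective, which they take from Lien et al. (2014) and recommend for recurring operations, alternates minima and expectations along the route.

For Ex-Post, they prove that a location with deterministic demand should be visited last. They also prove that decreasing CV is optimal in two families of two-node instances under projected proportional allocation (PPA). For Forward, they give an example in which the deterministic location belongs in the middle. They remark that no comparable structure is apparent, although decreasing CV performs well numerically. More general routing results and performance bounds for decreasing CV are left open.

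This leads to the following questions:

> *How much can decreasing CV lose under the Forward objective? How much of that loss can any efficiently computable routing rule recover?*

### 1.1 Main Contributions

We answer both questions for independent, finitely supported demands. The benchmark $Z^*$ is the Forward value of the best joint policy, with dynamic routing allowed.

**Performance of Decreasing CV.** Any route can be paired with an allocation rule of value at least $(Z^*)^2/2$ (Theorem 1). The exponent two cannot be improved for decreasing CV, or for any rule that visits a deterministic node last, even with optimal allocations (Example 1).

**Hardness of Routing.** Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time routing algorithm guarantees a $2^{-N^\nu}$ fraction of $Z^*$, for any fixed $\nu$ (Theorem 2). Three support points per node suffice, and the algorithm may choose each stop after observing the earlier demands. This separates the two objectives, since under Ex-Post every route can attain a $1/N$ fraction of the optimum.

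**A Matching Exponent.** For each fixed $\varepsilon>0$, a polynomial-time algorithm attains a constant multiple of $(Z^*)^{1+\varepsilon}$ (Theorem 3). It uses a static route and PPA with adjusted forecasts. The constant depends on $\varepsilon$ but not on $N$ or the distributions. Thus, if $\mathrm P\neq\mathrm{NP}$, a constant multiple of $(Z^*)^\gamma$ can be guaranteed in deterministic polynomial time exactly when $\gamma>1$.

**Paper Organization.** Section 2 presents the model and two basic tools. Sections 3, 4 and 5 state the three results and explain the ideas behind them. Section 6 concludes. Complete proofs are in the appendices.

### 1.2 Related Work

**Stochastic Fair Resource Allocation.** The closest papers are Lien et al. (2014) and Gao et al. (2026), whose optimality results for decreasing CV concern two nodes. Manshadi et al. (2021) introduce PPA and prove tight guarantees for a given arrival order, relative to the fill rate under mean demand. Ma et al. (2025) show that randomly reversing a route improves ex-ante service guarantees. We know of no earlier hardness result or approximation guarantee for routing under Forward.

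**Optimal Stopping.** Forward can be read as the cost of a stopper who tries to select a low fill rate, and Lemma 1 is a variant of the standard Snell envelope characterization. For a single policy, the prophet inequality of Hill and Kertz (1983) already implies that its Ex-Post value is at least half the square of its Forward value. The point of Theorem 1 is that the route can be replaced by any other. Example 1 adapts the classical two-variable prophet example.

Agrawal et al. (2020) prove that ordering three-point rewards for optimal stopping is NP-hard, but that problem has an approximation scheme (Fu et al. 2018). In our problem the order is chosen against the stopper, and no constant-factor approximation exists unless $\mathrm P=\mathrm{NP}$.

**Scheduling.** Our reduction passes through single-machine scheduling with two modes per job. This resembles minimizing the number of tardy jobs subject to deadlines, which Yuan (2017) proved strongly NP-hard. The use of interval packing as a source of hardness follows Chrobak et al. (2012). In stochastic problems, hardness of the optimal value need not exclude an efficiently computable policy (see Moseley et al. 2026). We therefore give a direct reduction with an additional tightness property, which also excludes dynamic policies.

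## 2. Model and Preliminaries

**Technical Notation.** We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$.

### 2.1 Problem Set-up

**Model Primitives.** We use the model of Gao et al. (2026), with the initial capacity scaled to $c_1=1$. Node $i\in[N]$ has demand $X_i$. The demands are independent, and their known distributions have finite support in $(0,\infty)$.

At stage $n$, the planner visits a new node $\sigma_n$, observes $d_n=X_{\sigma_n}$, and allocates $\pi_n\in[0,c_n\wedge d_n]$. The fill rate is $\beta_n=\pi_n/d_n$, and the remaining capacity is $c_{n+1}=c_n-\pi_n$. The set of unvisited nodes is $\mathcal S_n=[N]\setminus\{\sigma_1,\dots,\sigma_n\}$.

A policy $\boldsymbol\mu=(\boldsymbol\sigma,\boldsymbol\pi)$ determines $\pi_n$ and $\sigma_{n+1}$ from $d_1,\dots,d_n$. Let $\mathcal F_n$ be the $\sigma$-field generated by these observations. Note that $\sigma_n$ and $\mathcal S_n$ are $\mathcal F_{n-1}$-measurable. A route is *static* if it ignores the observations, and *dynamic* otherwise.

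**Objectives.** The Ex-Post value is $W^{\boldsymbol\mu}=\mathbb E[\min_n\beta_n]$. The Forward value is $Z^{\boldsymbol\mu}=Z_0$, where $\beta_0=1$ and
$$
Z_N=\beta_N,\qquad Z_n=\mathbb E[\beta_n\wedge Z_{n+1}\mid\mathcal F_n]\quad(0\le n<N).
$$
Their maxima over all policies are $W^*$ and $Z^*$. We write $Z^{(\boldsymbol\sigma,*)}$ for the Forward value of $\boldsymbol\sigma$ under its best allocation policy. These maxima are positive and are attained, by compactness.

**Computation.** In computational statements, the support points and probabilities are rationals written in binary, and $L$ is the length of the instance. A *polynomial-time routing algorithm* receives the instance and the demands observed so far, and returns the next node in time polynomial in $L$.

### 2.2 Properties of the Forward Objective

The two lemmas below are proved in Appendix A. The first replaces the nested objective by pathwise constraints.

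**Definition 1 (Certificate).** A *certificate* for a policy is a nonnegative $(\mathcal F_n)$-martingale $M_0,\dots,M_N$ such that $M_{n+1}\le\beta_n$ for every $n\in[N]$, with the convention $M_{N+1}=M_N$.

**Lemma 1 (Martingale Characterization).** *$Z^{\boldsymbol\mu}$ is the largest initial value $M_0$ of a certificate for $\boldsymbol\mu$. Every certificate also satisfies $M_n\le\beta_n\le1$ for $n\in[N]$.*

The certificate $M_n=\mathbb E[\min_k\beta_k\mid\mathcal F_n]$ recovers the inequality $W^{\boldsymbol\mu}\le Z^{\boldsymbol\mu}$ of Gao et al. (2026).

PPA splits the remaining capacity in proportion to the current demand and the mean future demand. Our second tool replaces that mean by a chosen forecast $1/\theta_n$.

**Definition 2 (Plan).** A *plan* consists of a static route $\boldsymbol\sigma$ and rates $\theta_1,\dots,\theta_N\in(0,1]$. It allocates
$$
\pi_n=\frac{d_n}{d_n+1/\theta_n}\,c_n .
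$$
Its *score* is $T=\min_{n\in[N]}\theta_n\Phi_{n+1}$, where
$$
\varphi_i(\theta)=\mathbb E\Big[\frac1{1+\theta X_i}\Big],\qquad
\Phi_n=\prod_{k\le n}\varphi_{\sigma_k}(\theta_k),\qquad \Phi_{N+1}=\Phi_N .
$$

**Lemma 2 (Value of a Plan).** *Every plan is feasible, and its Forward value is at least its score.*

## 3. Performance of Decreasing CV Routing

We begin with a guarantee that makes no use of the route. Proofs for this section are in Appendix B.

**Theorem 1 (Square Law).** *For every routing policy $\boldsymbol\sigma$, there is an allocation policy $\boldsymbol\pi$ with*
$$
Z^{(\boldsymbol\sigma,\boldsymbol\pi)}\ge W^{(\boldsymbol\sigma,\boldsymbol\pi)}\ge \tfrac12 (Z^*)^2 .
$$

The allocation starts at fill rate $Z^*$ and lowers it linearly in the cumulative demand. In the worst case, sorting by CV improves this guarantee by at most a factor of two.

**Example 1 (Uncertainty Last).** Let $p\in(0,1)$ and $\eta\in(0,1/2)$. Take $X_1=1/p$ and $X_2=\eta$. Let $X_3=\eta$ with probability $p$, and $X_3=1/\eta$ otherwise. Then
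$$
p(1-2\eta)\le Z^*\le p,
$$
whereas every policy that does not visit node 3 last has Forward value at most $p^2+\eta$.

Node 3 is the only random node, so decreasing CV visits it first. As $\eta\to0$, decreasing CV retains at most a fraction $p$ of the optimum. At $p=1/2$, its additive loss approaches at least $1/4$. The same bounds hold for every route that ends at a deterministic node, so the certainty-last principle can fail by an unbounded factor under Forward.

## 4. Hardness of Routing

Example 1 leaves open whether a more sophisticated rule can guarantee a fraction of the optimum. Under Ex-Post, any route does. Allocating $d_n\wedge(1/N)$ gives a minimum fill rate of at least $\frac1N(1\wedge 1/\max_iX_i)$, and no policy exceeds $1\wedge1/\max_iX_i$. Our main result shows that Forward behaves differently.

**Theorem 2 (Inapproximability under Forward).** *Fix $\delta\in(0,1)$ and an integer $\nu\ge1$, and let $R=\max\{2^{L^{1-\delta}},2^{N^\nu}\}$. The following hold for instances in which every demand takes at most three values.*

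*(a) It is NP-hard to compute a number in $[Z^*/R,\,Z^*]$. The same holds with the value of the best static route in place of $Z^*$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time routing algorithm guarantees $Z^{(\boldsymbol\sigma,*)}\ge Z^*/R$.*

*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time routing algorithm guarantees $\mathbb E[Z^{(\boldsymbol\sigma,*)}]\ge Z^*/L^\nu$. Here the expectation is over coins tossed before the tour starts.*

*Proof sketch.* Consider jobs on one machine, each with a choice of two modes $(p,D)$, where $p$ is a processing time and $D\le H$ is a deadline. For a large base $B$, represent a mode by a demand $B^{H-D}$ that occurs with probability $B^{-p}$. Multiplying probabilities along a sample path then adds processing times. A certificate can start near $B^{-H}$ only if some path meets every deadline.

Forward compares each fill rate with the value *after* the next observation. Inserting a deterministic node after each job neutralizes this comparison, so a feasible schedule gives a plan of value near $B^{-H}$.

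Finally, we arrange that all feasible schedules have the same length. A dynamic policy then has at most one successful path, and a greedy simulation finds it. Appendix C gives the full proof. ∎

**Remark 1.** The hard instances have exponentially large demands and exponentially small $Z^*$. By Theorem 1, a route can lose a factor $R$ only when $Z^*\le2/R$. Theorem 2 therefore limits what can be proved for general distributions, and is consistent with good performance on the small supports tested by Gao et al. (2026).

## 5. Static Routing with Exponent Close to One

Theorem 2 excludes the exponent one. We now show that every larger exponent is attainable. Let $\kappa_K=240\,(5K)^{3K}$. Proofs for this section are in Appendix D.

**Theorem 3 (Approximation in the Exponent).** *For every integer $K\ge1$, a deterministic algorithm running in time $L^{O(K)}$ returns a plan with Forward value at least $(Z^*)^{1+2/K}/\kappa_K$.*

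The main step compares dynamic policies with plans that use few distinct rates.

**Lemma 3 (Static Plans against Dynamic Routing).** *Let $h=\lceil K^{-1}\log_2(1/Z^*)\rceil$, $\lambda=4(K+1)$ and*
$$
x_j=2^{-h(K-j)}/\lambda\qquad(j=0,\dots,K).\tag{1}
$$
*There is a plan with rates $\theta_n=x_{\ell_n}$, where $0\le\ell_1\le\dots\le\ell_N\le K$, whose score is at least $e\,(Z^*)^{1+2/K}/\kappa_K$.*

*Proof sketch.* We copy the route from one sample path of an optimal policy, and take the rates from the running maximum of its certificate. These rates depend on demands not yet observed, so a martingale comparison requires guessing when they rise. Guessing the stages would cost a factor of about $N^K$. Instead, we guess the total logarithmic weight of the nodes still unvisited at each rise. The number of such guesses does not depend on $N$. ∎

The constant $\kappa_K$ is large, and Theorem 3 is meant to locate the worst-case limit rather than to supply a practical heuristic. Its running time cannot be made polynomial in $K$.

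**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm achieves the guarantee of Theorem 3 in time polynomial in both $L$ and $K$.*

## 6. Conclusion

For the Forward objective with independent, finitely supported demands, decreasing CV has worst-case exponent two, the same as an arbitrary route. Polynomial-time routing reaches every exponent above one. It cannot reach exponent one unless $\mathrm P=\mathrm{NP}$, so under that assumption no efficiently computable rule extends the known optimality results to general Forward instances.

Our results concern objective values, and do not bound the disparity metrics studied by Gao et al. (2026). It remains open whether Forward routing is hard for two-point demands, and whether the best static route is always within a constant factor of the best dynamic one.

## Appendix A. Proof of Basic Properties in Section 2.2

*Proof of Lemma 1.* Let $M$ be a certificate. Since $\beta_n$ is $\mathcal F_n$-measurable,
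$$
M_n=\mathbb E[M_{n+1}\mid\mathcal F_n]\le\beta_n .
$$
In particular, $M_N\le Z_N$. If $M_{n+1}\le Z_{n+1}$, then $M_{n+1}\le\beta_n\wedge Z_{n+1}$, and taking conditional expectations gives $M_n\le Z_n$. Backward induction yields $M_0\le Z_0$.

Conversely, set $M_0=Z_0$ and
$$
M_{n+1}=\frac{M_n}{Z_n}\,(\beta_n\wedge Z_{n+1})\qquad(0\le n<N),
$$
with $0/0=0$. By induction, $0\le M_n\le Z_n$, and hence $M_{n+1}\le\beta_n$. Also $M_N\le Z_N=\beta_N$. The recursion for $Z_n$ shows that $M$ is a martingale, so it is a certificate. ∎

*Proof of Lemma 2.* Under the plan,
$$
c_{n+1}=\prod_{k\le n}\frac1{1+\theta_kd_k},\qquad \beta_n=\theta_nc_{n+1}\le1,
$$
so the allocations are feasible. By independence, $M_n=Tc_{n+1}/\Phi_n$ is a martingale with $M_0=T$. Since capacity never increases,
$$
M_{n+1}\le Tc_{n+1}/\Phi_{n+1}\le\theta_nc_{n+1}=\beta_n\qquad(n\in[N]).
$$
Lemma 1 completes the proof. ∎

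## Appendix B. Proof of the Square Law in Section 3

*Proof of Theorem 1.* Let $z=Z^*$ and $S=\sum_iX_i$. Take a certificate $M$ with $M_0=z$ for an optimal policy. Then $M_N$ is a $[0,1]$-valued function of the demand vector with mean $z$. Along that policy,
$$
\mathbb E[M_NS]=\sum_n\mathbb E[M_nd_n]\le\mathbb E\Big[\sum_n\pi_n\Big]\le1 .
$$

Let $\psi(s)=(z-z^2s/2)^+$. This function is non-increasing, is at most one, and has integral one over $[0,\infty)$. Now follow the given routing policy $\boldsymbol\sigma$. Write $s_n=d_1+\dots+d_n$ and allocate
$$
\pi_n=\int_{s_{n-1}}^{s_n}\psi(s)\,ds .
$$
These allocations are feasible, and every fill rate is at least $\psi(S)$. Therefore
$$
Z^{(\boldsymbol\sigma,\boldsymbol\pi)}\ge W^{(\boldsymbol\sigma,\boldsymbol\pi)}\ge\mathbb E[\psi(S)]
\ge\mathbb E\big[M_N(z-z^2S/2)\big]\ge z^2/2 .\qquad\blacksquare
$$

*Verification of Example 1.* On route $(1,2,3)$, allocate $1-2\eta$, $\eta$ and $\eta$. A certificate is
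$$
M_0=M_1=M_2=p(1-2\eta),\qquad M_3=(1-2\eta)\mathbf 1\{X_3=\eta\}.
$$
Under any policy, node 1 has fill rate at most $p$. Stopping a certificate at the visit to node 1 gives $Z^*\le p$.

The stage at which node 3 is visited is nonrandom, because all earlier observations are deterministic. If that stage is at most two, then all demands are $\mathcal F_2$-measurable. Every certificate then satisfies $M_2=M_3\le\min_n\beta_n$. This minimum is always at most $p$, and is at most $\eta$ when $X_3=1/\eta$. Hence $M_0\le p^2+\eta$. ∎

## Appendix C. Proof of Inapproximability in Section 4

In a *two-mode scheduling instance*, each job has two modes. A mode is a pair $(p,D)$ of positive integers, a processing time and a deadline. The *short* mode has a strictly smaller processing time and a strictly earlier deadline than the *long* mode.

A schedule selects one mode per job and runs the jobs in some order from time zero, without idling. It is *feasible* if every job finishes by the deadline of its selected mode. We use the following lemma, proved in Appendix C.1.

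**Lemma 4 (Tight Two-Mode Scheduling).** *Deciding whether a two-mode instance has a feasible schedule is NP-hard, even when all numbers are polynomially bounded in the number of jobs and every feasible schedule ends exactly at the largest deadline $H$.*

*Proof of Theorem 2.* Take such an instance, and let $N$ be twice the number of jobs. Let $B=2^t$, for an integer $t\ge1$ chosen below. For each job, create two nodes:

- A *job node* has demand $B^{H-D}$ with probability $B^{-p}$ for each of the job's two modes $(p,D)$. With the remaining probability, its demand is $B^{H+1}$.
- A *buffer node* has deterministic demand $1$.

The two mode probabilities sum to at most $3/4$, so the distributions are well defined. Put $\zeta=3^NB^{-H-1}$.

**Step 1: A feasible schedule gives a plan of value at least $2^{-N}B^{-H}$.** Visit the job nodes in the order of the schedule, with a buffer after each. A job node whose selected mode is $(p,D)$ gets rate $B^{D-H}$, so its factor $\varphi$ is at least $B^{-p}/2$. A buffer gets rate $1$, so its factor is $1/2$.

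Suppose that stage $n$ is a job with completion time $C\le D$. Stage $n+1$ is a buffer, so
$$
\theta_n\Phi_{n+1}\ge B^{D-H}\,2^{-N}B^{-C}\ge2^{-N}B^{-H}.
$$
If stage $n$ is a buffer, then $\theta_n\Phi_{n+1}\ge\Phi_N\ge2^{-N}B^{-H}$. Lemma 2 gives the claim.

**Step 2: A policy of value greater than $\zeta$ has a sample path that encodes a feasible schedule.** Take a certificate with $M_0>\zeta$. At each stage $n$ there are at most three outcomes. For one of them, its conditional probability times the resulting $M_n$ is at least $M_{n-1}/3$.

Follow such outcomes, and let $P_n$ be the probability of the first $n$ of them. Since $M_n\le\beta_n\le1/d_n$,
$$
P_n/d_n\ge P_nM_n\ge3^{-N}M_0>B^{-H-1}\qquad(n\in[N]).\tag{2}
$$
Thus the demand $B^{H+1}$ never occurs on this path. The path therefore specifies an order of the jobs and a mode for each.

At a job with deadline $D$ and completion time $C$, we have $P_n/d_n=B^{D-C-H}$. By (2) and integrality, $C\le D$. The schedule is feasible.

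**Step 3: Such a path can be found by simulation.** Run a given deterministic routing algorithm and supply its observations as follows. At a buffer, report $1$. At a job node, report the demand of the shortest mode that meets its deadline, given the processing times already selected. Reject if neither mode does, and accept if the tour finishes. Acceptance exhibits a feasible schedule.

Conversely, suppose that the routing policy has a path encoding a feasible schedule. Consider the first stage at which this path differs from the simulation. Both are at the same job after the same history, and the path's mode meets its deadline. So the path uses the long mode although the short mode also meets its deadline.

In the path's schedule, switch this job to its short mode and keep the order and all other modes. The result is feasible and ends before $H$, contrary to the property in Lemma 4. Hence the simulation follows the path and accepts.

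**Step 4: Choice of $t$.** The constructed instance has length $L\le tP(N)$ for a fixed polynomial $P$ with positive integer coefficients. Set
$$
t=(2P(N))^{\lceil1/\delta\rceil}+6N+2N^\nu .
$$
The construction then takes polynomial time. Moreover, $L^{1-\delta}\le t^{1-\delta}P(N)\le t/2$ and $N^\nu\le t/2$. Consequently,
$$
R\le2^{t/2}<B/6^N .
$$

If the scheduling instance is feasible, Step 1 gives a static value greater than $R\zeta$. If it is infeasible, Step 2 gives $Z^*\le\zeta$. This proves (a).

On a feasible instance, an algorithm as in (b) has $Z^{(\boldsymbol\sigma,*)}>\zeta$, so the simulation accepts by Steps 2 and 3. On an infeasible instance it never accepts. This proves (b).

For (c), fix the coins and run the same simulation. On a feasible instance, $Z^{(\boldsymbol\sigma,*)}\le Z^*$ for every outcome of the coins, and $\zeta<Z^*/R$. Therefore
$$
\Pr\big(Z^{(\boldsymbol\sigma,*)}>\zeta\big)\ge L^{-\nu}-1/R,
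$$
which is at least $L^{-\nu}/2$ for large $L$. Polynomially many repetitions give an RP algorithm for the problem in Lemma 4. ∎

### C.1 Auxiliary Lemma

*Proof of Lemma 4.* We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson 1979). Given $m$ triples in $[3q]$, that problem asks whether some of them partition $[3q]$. We may assume that every element belongs to a triple. By listing each triple twice, we may assume that it belongs to at least two.

**Intervals.** Let $r=m+3q$. We create $4m$ intervals $a=[u_a,v_a)$, each with a size $f_a$. For triple $s\in[m]$, create $[0,s)$ with size $3$. For each element $i$ of that triple, also create $[s,m+i)$ with size $1$.

For a set $A$ of intervals and $k=0,\dots,r$, define its load and a capacity by
$$
y_k(A)=\sum_{a\in A:\ u_a\le k<v_a}f_a,\qquad b_k=3q-(k-m)^+ .
$$
We claim that an exact cover exists if and only if some $A$ has $y_k(A)=b_k$ for all $k$.

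Suppose that these equalities hold. For $s\in[m]$, the equality $y_s=y_{s-1}$ forces $A$ to contain all four intervals of triple $s$ or none. For $i\in[3q]$, the equality $y_{m+i}=y_{m+i-1}-1$ says that exactly one chosen triple contains $i$. Conversely, the intervals of an exact cover have $y_0=3q$ and these same differences.

**Jobs.** Put
$$
\alpha_a=f_a(v_a-u_a),\qquad \Omega=1+\sum_a\alpha_a+\sum_kb_k,\qquad V_k=\sum_{a:\ v_a\le k}f_a .
$$
Note that $\sum_{a\in A}\alpha_a=\sum_ky_k(A)$. Define deadlines
$$
D_k=\Omega(V_k+b_k)\quad(0\le k<r),\qquad H=D_r=\Omega V_r-\sum_kb_k .
$$
The quantity $V_k+b_k$ increases by $3$ at each $k\in[m]$. It increases by at least $1$ at each later $k$, since every element lies in at least two triples. As $b_r=0$ and $\Omega>\sum_kb_k$, we have $0<D_0<\dots<D_r$.

Interval $a$ becomes a job with short mode $(\Omega f_a-\alpha_a,\,D_{u_a})$ and long mode $(\Omega f_a,\,D_{v_a})$. All these numbers are positive integers bounded by a polynomial in $m$.

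**Equivalence.** Let $A$ be the set of jobs in short mode. A feasible order exists exactly when, for every $k$, the jobs with deadline at most $D_k$ have total processing time at most $D_k$. Necessity is immediate, and sufficiency follows by ordering the jobs by deadline. This total equals
$$
\Omega\big(V_k+y_k(A)\big)-\sum_{a\in A:\ u_a\le k}\alpha_a .
$$
The subtracted sum lies in $[0,\Omega)$. So for $k<r$, the condition is equivalent to $y_k(A)\le b_k$. For $k=r$, where $y_r(A)=b_r=0$, it is equivalent to $\sum_ky_k(A)\ge\sum_kb_k$.

Together, the conditions hold exactly when $y_k(A)=b_k$ for all $k$. Hence a feasible schedule exists if and only if an exact cover does. Every feasible schedule has total processing time $\Omega V_r-\sum_kb_k=H$. ∎

## Appendix D. Proof of the Static Routing Guarantee in Section 5

We first derive Theorem 3 from Lemma 3, which is proved in Appendix D.1.

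*Proof of Theorem 3.* Let $U$ be the larger of $1$ and the maximum possible total demand. The constant fill rate $1/U$ is feasible, so $Z^*\ge1/U$. We can therefore try every $h=0,\dots,\lceil\log_2U\rceil$, which is $O(L)$ values. For each $h$, we search over plans with non-decreasing levels $\ell_n$ and the rates in (1).

Let $\omega=N/(N+1)$. Round each $\varphi_i(x_j)$ down to the nearest integer power $\omega^{w_{ij}}$. Since $\varphi_i(x_j)\ge1/(1+U)$, the weights $w_{ij}$ are nonnegative integers of order $O(L^2)$, computable in exact arithmetic. Since $\omega^N\ge1/e$, the rounded score of a plan with score $T$ lies in $[T/e,\,T]$.

Within one level, the smallest term of the rounded score occurs at the last node. The successor of that node, if any, is the first node of the next nonempty level. The rounded score therefore depends only on the first node and the total weight of each nonempty level.

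Enumerate the nonempty levels and their first nodes, in at most $(N+1)^{K+1}$ ways. For each choice, assign the other nodes to those levels one at a time, keeping one assignment for each reachable vector of total weights. There are $L^{O(K)}$ such vectors. This dynamic program maximizes the rounded score in time $L^{O(K)}$.

Return the best plan over all $h$. By Lemma 3, its rounded score is at least $(Z^*)^{1+2/K}/\kappa_K$. By Lemma 2, so is its Forward value. ∎

*Proof of Corollary 1.* Use the construction of Appendix C with $K=4H$. Choose a polynomially bounded $t$ such that $B^{1/2}>12^N\kappa_K$. On a feasible scheduling instance, the returned plan has value at least
$$
\big(2^{-N}B^{-H}\big)^{1+1/(2H)}/\kappa_K\ge4^{-N}B^{-H-1/2}/\kappa_K>\zeta .
$$
Steps 2 and 3 of that proof then decide feasibility in polynomial time. ∎

### D.1 Auxiliary Lemma

*Proof of Lemma 3.* Write $z=Z^*$. Fix an optimal policy and a certificate with $M_0=z$. Let $\mathbb Q$ be the probability measure with density $M_N/z$. For any stopping time $\tau$,
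$$
\mathbb Q(\tau\le N)=\mathbb E[M_\tau\mathbf 1\{\tau\le N\}]/z.\tag{3}
$$

**Step 1: Levels.** We have $\lambda x_0\le z$ and $\lambda x_K=1$. On each sample path, define
$$
\ell_n=\max\Big\{j:\ \lambda x_j\le\max_{0\le k\le n+1}M_k\Big\}\qquad(n\in[N]).
$$
These levels are non-decreasing in $n$. Consecutive rates have ratio $2^h$, and $M\le1$, so
$$
M_{n+1}\le2^h\lambda x_{\ell_n}.\tag{4}
$$

For $j=0,\dots,K$, let $\tau_j$ be the first $n$ such that $M_n<x_j$ and $\max_{k\le n}M_k\ge\lambda x_j$. By (3) and Doob's maximal inequality,
$$
\mathbb Q(\tau_j\le N)\le\frac{x_j}{z}\Pr\Big(\max_kM_k\ge\lambda x_j\Big)\le\frac1\lambda .
$$
With $\mathbb Q$-probability at least $3/4$, none of these $K+1$ times occurs. In that event $x_{\ell_n}\le M_{n+1}\le\beta_n$ for all $n$, and the capacity constraint gives
$$
\sum_nx_{\ell_n}d_n\le1.\tag{5}
$$

**Step 2: Predictable levels.** Let $\rho_{ij}=-\ln\varphi_i(x_j)$, which is nonnegative and non-decreasing in $j$. Set $G=9K^2(h+1)$ and $\Gamma=2G^K$. For each fixed vector $g\in\{0,\dots,G-1\}^K$, define
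$$
J_j^g=\Big\{n\in[N]:\sum_{i\in\mathcal S_n}\rho_{ij}<g_j\Big\}\quad(j\in[K]),\qquad
\ell_n^g=\max\big(\{0\}\cup\{j:n\in J^g_j\}\big).
$$
Both $\sigma_n$ and $\ell^g_n$ are $\mathcal F_{n-1}$-measurable. Given $\mathcal F_{n-1}$, the demand $d_n$ follows the distribution of the selected node, by independence. Hence, with $A_n^g=\sum_{k\le n}\rho_{\sigma_k,\ell_k^g}$, the process
$$
Y_n^g=e^{A_n^g}\prod_{k\le n}\frac1{1+x_{\ell_k^g}d_k}
$$
is a positive martingale with $Y_0^g=1$ under the original measure.

Let $\tau$ be the first $n$ with $zY_n^g>\Gamma M_n$. By (3) and optional stopping,
$$
\mathbb Q(\tau\le N)\le\mathbb E[Y_\tau^g\mathbf 1\{\tau\le N\}]/\Gamma\le1/\Gamma .
$$
Over all $G^K$ vectors, these events have total $\mathbb Q$-probability at most $1/2$. So there is a sample path that satisfies (5) and
$$
Y_n^g\le\Gamma M_n/z\qquad\text{for all }n\text{ and all }g.\tag{6}
$$
Fix this path. Its route $\boldsymbol\sigma$ and the rates $\theta_n=x_{\ell_n}$ form our plan. The rest of the proof is deterministic.

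**Step 3: Choosing $g$.** For $j\in[K]$, call $\sum_{n\in I}\rho_{\sigma_n,j}$ the *$j$-weight* of a set $I$ of stages. Let $I_j=\{n:\ell_n\ge j\}$, and let $s_j$ be its $j$-weight. Choose
$$
g_j=\min\{\lfloor s_j\rfloor,\ G-1\}.
$$
Both $I_j$ and $J_j^g$ are final segments of $[N]$, possibly empty. They have two further properties.

(i) *$J^g_j\subseteq I_j$.* If $n\notin I_j$, then $\mathcal S_n$ contains every node visited during $I_j$. Thus $\sum_{i\in\mathcal S_n}\rho_{ij}\ge s_j\ge g_j$, and $n\notin J_j^g$.

(ii) *The $j$-weight of $J^g_j$ is at least $g_j$.* If $J_j^g=[N]$, its weight is at least $s_j$. Otherwise, let $n$ be the last stage outside $J_j^g$. The weight is then $\sum_{i\in\mathcal S_n}\rho_{ij}\ge g_j$.

By (i), $\ell_n^g\le\ell_n$ for all $n$. So (5) implies $\prod_k(1+x_{\ell^g_k}d_k)\le e$, and (6) gives
$$
A_n^g\le1+\ln(\Gamma M_n/z).\tag{7}
$$

Every stage in $J_j^g$ has $\ell_n^g\ge j$. By (ii) and (7),
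$$
g_j\le A_N^g\le1+\ln2+K\ln G+\ln(1/z)<G-1 .
$$
The last inequality uses $K\ln G\le K\sqrt G\le G/3$ and $2+\ln2+\ln(1/z)<3+hK\le G/3$.

It follows that $g_j=\lfloor s_j\rfloor$. By (i) and (ii), the set $I_j\setminus J_j^g$ has $j$-weight less than one. Any stage with $\ell^g_n<\ell_n=j$ belongs to this set. Summing over $j\in[K]$ gives
$$
\sum_{k\le n}\rho_{\sigma_k,\ell_k}\le A_n^g+K.\tag{8}
$$

**Step 4: The score.** By (7) and (8), $\Phi_n\ge z/(e^{K+1}\Gamma M_n)$ for $n\in[N]$. By our conventions, this also holds for $n=N+1$. Combining it with (4),
$$
T=\min_nx_{\ell_n}\Phi_{n+1}\ge\frac{z}{e^{K+1}\Gamma\lambda2^h}=\frac{z}{8(K+1)e^{K+1}G^K2^h}.
$$
The inequality $2^y\ge1+y/2$ for $y\ge0$ gives $h+1\le2K\,2^{h/K}$, so $G^K\le(18K^3)^K2^h$. The definition of $h$ gives $4^h\le4z^{-2/K}$. Therefore
$$
T\ge\frac{z^{1+2/K}}{32e\,(K+1)(18eK^3)^K}\ge\frac{e\,z^{1+2/K}}{240\,(5K)^{3K}},
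$$
where the last step uses $K+1\le2^K$, $36e<125$ and $32e^2<240$. ∎
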